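# Substitutability under Random Utility: M♮-convexity, Logit Choice, and Couplings of Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farooq and Shioura showed that a function with bounded effective domain is M♮-convex exactly when its minimizers are substitutable at all prices. We ask when the logit choice probabilities of a function $f$, at all prices and under all upper bounds, can be produced by a population of such functions. For $f$ with bounded effective domain, this is possible at arbitrarily low temperatures if and only if $f$ is a direct sum of functions on unit simplices and supermodular functions of two binary variables. If all feasible bundles have the same size, a single temperature already forces this form. The obstruction also answers a question of Pemantle. For $d\ge 2$ and large $n$, the uniform spanning trees of $\{-n,\dots,n\}^d$ under the various boundary conditions have no simultaneous monotone coupling. In every coupling, some pair violates monotonicity on $\Omega(n^{d-1})$ edges in expectation, and this order is optimal.

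**Keywords:** substitutability, discrete convex analysis, random utility, monotone coupling, uniform spanning tree

## 1 Introduction

Existence theorems for two-sided markets rest on substitutability of preferences [1, 9]. Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be a cost function whose effective domain $\operatorname{dom}f$ is nonempty and bounded. Put $f[p](x)=f(x)+\langle p,x\rangle$ and $X^*(f,z)=\arg\min\{f(x)\mid x\le z\}$. We call $z\in\mathbf Z^V$ *admissible* if $x\le z$ for some $x\in\operatorname{dom}f$. Substitutability at all prices has two forms, each required for all $p\in\mathbf R^V$ and all admissible $z_1\ge z_2$:

**(SC$^1_G$)** each $x_1\in X^*(f[p],z_1)$ satisfies $z_2\wedge x_1\le x_2$ for some $x_2\in X^*(f[p],z_2)$;

**(SC$^2_G$)** each $x_2\in X^*(f[p],z_2)$ satisfies $z_2\wedge x_1\le x_2$ for some $x_1\in X^*(f[p],z_1)$.

Extending Farooq–Tamura [6], Farooq–Shioura [5] proved that each is equivalent to M♮-convexity.

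That theorem concerns one agent. A population of agents is described by choice probabilities, and the standard model for them is the *logit rule*

$$\mu_{f[p],z}(x)\ \propto\ \exp(-f[p](x))\qquad(x\le z).$$

Replacing $f$ by $\beta f$ gives the rule at temperature $1/\beta$. A *representation* of $f$ is a random function $F$ with $\operatorname{dom}F=\operatorname{dom}f$ such that, for each $p$ and each admissible $z$, the set $X^*(F[p],z)$ is almost surely a single point, with law $\mu_{f[p],z}$. Subtracting independent standard Gumbel variables from the values of $f$ always gives a representation [13], but in general it destroys substitutability. We therefore consider the property

**(RSC$_G$)** $f$ has a representation that satisfies (SC$^1_G$) almost surely.

By [5], it makes no difference to write (SC$^2_G$) or M♮-convexity here.

One might expect (RSC$_G$) to hold widely. Suppose that $e^{-f}$ is proportional to a weighted spanning tree measure, or more generally to a determinantal or strongly Rayleigh measure. Then any *two* laws $\mu_{f[p],z_1}$ and $\mu_{f[p],z_2}$ with $z_1\ge z_2$ can be coupled so that $z_2\wedge x_1\le x_2$, by results of Feder–Mihail [7], Lyons [10], and Borcea–Brändén–Liggett [3]. Our first theorem shows that a single population serving all prices and bounds exists only in a few cases.

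The *unit simplices* in $\mathbf Z^U$ are $\{\chi_u\mid u\in U\}$, $\{0\}\cup\{\chi_u\mid u\in U\}$, and their negatives. A function $h$ on $\mathbf Z^U$ is *elementary* if, after a translation, one of the following holds:

- $\operatorname{dom}h$ is a unit simplex;
- $\operatorname{dom}h=\{0,1\}^2$ and $h(0,0)+h(1,1)\ge h(1,0)+h(0,1)$.

A *direct sum* is a sum of functions of disjoint sets of variables.

**Theorem 1.1.** *Let $\operatorname{dom}f$ be nonempty and bounded. The following are equivalent.*

(a) *$\beta f$ satisfies* (RSC$_G$) *for every $\beta>0$.*

(b) *$\beta f$ satisfies* (RSC$_G$) *for an unbounded set of $\beta>0$.*

(c) *$f$ is a direct sum of elementary functions.*

*If $\sum_{u\in V}x(u)$ is constant on $\operatorname{dom}f$, they are also equivalent to*

(d) *$f$ satisfies* (RSC$_G$).

The main obstruction is a linear inequality for choice probabilities, in the spirit of Block–Marschak [2]. If an item displaces another through one of two alternative channels, then in a substitutable population the joint effect of the channels is at most the sum of their separate effects. Under the logit rule the effect is quadratic, and its cross term violates this bound. For spanning trees, the quadratic form is the classical squared transfer current [4].

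The same mechanism settles a question about spanning trees. Let $B_n$ be the grid graph on $\{-n,\dots,n\}^d$, and let $\partial B_n$ be the set of its vertices having a coordinate $\pm n$. A *boundary condition* is a partition $A$ of $\partial B_n$. Let $T_A$ be the edge set of a uniform spanning tree of the graph obtained from $B_n$ by identifying the vertices in each block of $A$.

If $A'$ refines $A$, then $T_A$ and $T_{A'}$ can be coupled so that $T_A\subseteq T_{A'}$. Pemantle [16, Section 1.4] asked whether one coupling can achieve this for all pairs at once. The coupling theorems in [3, 7, 10, 12] treat two measures at a time. Fill–Machida [8] showed that such pairwise couplings cannot be combined in general, which leaves the case of spanning trees undecided. We know of no earlier answer.

**Theorem 1.2.** *For each $d\ge2$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. In every coupling of the trees $T_A$, there are boundary conditions $A,A'$, with $A'$ refining $A$, such that*

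$$\mathbf E\,|T_A\setminus T_{A'}|\ \ge\ c\,n^{d-1}.$$

*On the other hand, there is a coupling with $|T_A\setminus T_{A'}|<|\partial B_n|$ for all $A,A'$.*

The lower bound uses only six boundary conditions. In Section 4 we also determine the graphs for which, under every choice of weights, the random spanning trees of all connected spanning subgraphs have a simultaneous monotone coupling.

## 2 Preliminaries on M♮-convexity and Spanning Trees

The set $V$ is finite and nonempty, and $0\notin V$. We write $\chi_u$ for a unit vector and $x(U)=\sum_{u\in U}x(u)$. Subsets are identified with their characteristic vectors, and $S-s+j$ means $(S\setminus\{s\})\cup\{j\}$.

A function $f$ with nonempty effective domain is *M♮-convex* if it satisfies the following exchange property, where $\chi_0$ is read as the zero vector.

**(M♮-EXC)** For $x,y\in\operatorname{dom}f$ and $u\in V$ with $x(u)>y(u)$, there is $v$, with either $v=0$ or $x(v)<y(v)$, such that

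$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).\tag{2.1}$$

A set is M♮-convex if the function equal to $0$ on it and $+\infty$ elsewhere is M♮-convex. The *lift* of $x\in\mathbf Z^V$ is the vector in $\mathbf Z^{V\cup\{0\}}$ obtained by appending the coordinate $x(0)=-x(V)$. Sets and functions are lifted accordingly.

**Theorem 2.1** ([5])**.** *If $\operatorname{dom}f$ is nonempty and bounded, then M♮-convexity,* (SC$^1_G$)*, and* (SC$^2_G$) *are equivalent.*

**Theorem 2.2** (see [14, 15])**.**

(i) *The lift of an M♮-convex function is M-convex. That is, for $x,y$ in its domain and $u\in V\cup\{0\}$ with $x(u)>y(u)$, inequality* (2.1) *holds for some $v\in V\cup\{0\}$ with $x(v)<y(v)$. Here $\chi_0$ is the unit vector of the new coordinate.*

(ii) *M♮-convexity is preserved by translations, addition of affine functions, direct sums, and nonempty restrictions to boxes. If $f$ is M♮-convex, then so are $\operatorname{dom}f$ and all nonempty sets $\arg\min f[p]$.*

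(iii) *An M♮-convex family of sets contains every set lying between two of its members. If it contains $\emptyset$, it is the family of independent sets of a matroid.*

We use three standard facts about the uniform spanning tree $T$ of a finite connected multigraph.

**Theorem 2.3** (see [11, Chapters 2 and 4] and [7])**.**

(i) *An edge with distinct ends $u,v$ lies in $T$ with probability $1/C$, where $C$ is the effective conductance between $u$ and $v$. Moreover, $C$ is $\deg(u)$ times the probability that a random walk from $u$ hits $v$ before returning to $u$.*

(ii) *The path in $T$ from $u$ to $v$ is distributed as the loop erasure of a random walk from $u$ stopped at $v$.*

(iii) *If $T'$ is the uniform spanning tree of a graph obtained by identifying vertices, there is a coupling with $T'\subseteq T$.*

## 3 Proofs

In Theorem 1.1, condition (a) trivially implies (b) and (d). We prove “(c) ⟹ (a)” in Section 3.1. Section 3.2 gives two local obstructions, from which the remaining implications are derived in Section 3.3. Theorem 1.2 is proved in Section 3.4.

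### 3.1 Proof of “(c) ⟹ (a)”

Condition (c) is preserved under multiplication by $\beta>0$. The sum of independent representations of the summands represents a direct sum. By Theorems 2.1 and 2.2, it therefore suffices to prove the following.

**Lemma 3.1.** *Every elementary function $h$ has an M♮-convex representation.*

*Proof.* Every function on a unit simplex is M♮-convex, since the exchange in (2.1) can simply interchange $x$ and $y$. In this case we take the Gumbel representation.

Suppose that $\operatorname{dom}h=\{0,1\}^2$. After adding an affine function, $h$ vanishes except at $(1,1)$, and $\rho=e^{-h(1,1)}\in(0,1]$. Put $t_i=e^{-p(i)}$ and

$$g=1+t_1+t_2+\rho t_1t_2,\qquad \varphi=(1-\rho)t_1t_2/g^2 .$$

Writing $\partial_i=\partial/\partial t_i$, we have

$$a:=t_1t_2\,\partial_1\partial_2\frac1g=\frac{t_1t_2\{\rho g+2(1-\rho)\}}{g^3},$$

$$b:=t_1t_2\,\partial_1\partial_2\frac{\rho t_1t_2}{g}=\frac{t_1t_2\{\rho g+2(1-\rho)\rho t_1t_2\}}{g^3}.$$

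Both are positive. Hence there are random vectors $s,s'$ in $(0,\infty)^2$ with

$$\mathbf P(s_1>t_1,\ s_2>t_2)=1/g,\qquad \mathbf P(s'_1<t_1,\ s'_2<t_2)=\rho t_1t_2/g.$$

Their densities in the coordinates $\sigma=\log t_1$, $\theta=\log(t_2/t_1)$ are $a$ and $b$.

A direct calculation gives $a-b=(t_1\partial_1+t_2\partial_2)\varphi=\partial\varphi/\partial\sigma$. Also $\varphi\ge0$, and $\varphi\to0$ as $\sigma\to\pm\infty$. Thus $\theta$ has the same law for $s$ and $s'$. Given $\theta$, we couple the two values of $\sigma$ by their quantiles. Then $s'=rs$ for a random $r\ge1$, and

$$\mathbf P(s_1<t_1<rs_1,\ \theta\in d\theta)=\varphi(t_1,t_1e^\theta)\,d\theta.\tag{3.1}$$

Define

$$F(0,0)=0,\quad F(1,0)=\log s_1,\quad F(0,1)=\log s_2,\quad F(1,1)=\log(rs_1s_2).$$

This function is M♮-convex because $r\ge1$. Since $s$ and $s'$ have densities, the minimizer $x$ of $F[p]$ is almost surely unique. It is $(0,0)$ exactly when $t<s$, and $(1,1)$ exactly when $t>s'$. These two points therefore have the required probabilities.

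Apart from null events, $x(1)=0$ holds when $t_1<s_1$, or when $s_1<t_1<rs_1$ and $t_1e^\theta<t_2$, and in no other case. By (3.1),

$$\mathbf P(x(1)=1)=\frac{t_1}{1+t_1}-\int_0^{t_2}\frac{(1-\rho)t_1}{g(t_1,\eta)^2}\,d\eta=\frac{t_1+\rho t_1t_2}{g}.$$

So all four probabilities are correct. If only item $i$ is available, it is chosen with probability $\mathbf P(s_i<t_i)=t_i/(1+t_i)$, as required. □

### 3.2 Two obstructions

A *weight* is a nonzero function $w:\mathbf Z^N\to[0,\infty)$ with finite support on which $x(N)$ is constant. For $t\in(0,\infty)^N$, let $\mu_t$ be the law proportional to $w(x)\prod_u t_u^{x(u)}$.

We call $w$ *couplable* if for every finite $\Lambda\subseteq(0,\infty)^N$ there are random vectors $X_t\sim\mu_t$ $(t\in\Lambda)$ on one probability space such that

$$s\ge t,\quad s_u=t_u\quad\Longrightarrow\quad X_s(u)\le X_t(u).\tag{3.2}$$

Since the coordinate sum is constant, (3.2) has the following consequence.

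**(★)** If $t$ is obtained from $s$ by lowering coordinate $u$ only, and $X_s(u)$ is the least value of $x(u)$ on the support, then $X_t=X_s$.

**Lemma 3.2.** *If $f$ satisfies* (RSC$_G$)*, then the lift of $e^{-f}$ is couplable.*

*Proof.* By Theorem 2.1, $f$ has an M♮-convex representation. Let $F$ be its lift, and let $X_t$ be the minimizer of $F[-\log t]$. It is almost surely unique and has law $\mu_t$.

Suppose that $s\ge t$ and $s_u=t_u$, but $x=X_s$ and $y=X_t$ satisfy $x(u)>y(u)$. Take $v$ from Theorem 2.2 (i). Since $s_v\ge t_v$,

$$F[-\log s](x-\chi_u+\chi_v)+F[-\log t](y+\chi_u-\chi_v)\le F[-\log s](x)+F[-\log t](y).$$

This contradicts uniqueness of the minimizers. □

**Lemma 3.3.** *Couplability is preserved by the following operations:*

(i) *translation, the reflection $x\mapsto-x$, deletion of a constant coordinate, and multiplication by the exponential of an affine function;*

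(ii) *passage to a nonzero pointwise limit of weights supported in a fixed finite set;*

(iii) *restriction to the points of the support at which a given coordinate is least, or greatest.*

*Proof.* For the reflection use $-X_{1/t}$. The other cases of (i) are immediate. For (ii), the joint laws of $(X_t)_{t\in\Lambda}$ are probability measures on a fixed finite set, and a subsequential limit satisfies (3.2). For (iii), let $m$ be the extreme value of $x(u)$. Multiply by $\varepsilon^{|x(u)-m|}$ using (i), and let $\varepsilon\to0$ using (ii). □

**Lemma 3.4.** *Let $w$ be a couplable weight on the two-element subsets of $\{a,b,c,d\}$. If $w_{ac}$, $w_{bc}$, $w_{ad}$ are positive, then*

$$w_{ab}=w_{cd}=0,\qquad w_{ac}w_{bd}=w_{ad}w_{bc}.$$

*Proof.* We first show, for every labeling of the four elements, that

$$w_{ac}>0\quad\Longrightarrow\quad w_{ab}w_{cd}+w_{ad}w_{bc}\le w_{ac}w_{bd}.\tag{3.3}$$

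Fix $t_a=1$, and write $X^k(t_b,t_d)$ for $X_t$ with $t_c=k\in\{1,2\}$. Let $E(t_b,t_d)$ be the event that $a$ belongs to $X^1(t_b,t_d)$ but not to $X^2(t_b,t_d)$. By (3.2), its probability is the difference of the two probabilities of choosing $a$. This gives

$$\mathbf P(E(t_b,t_d))=\frac{(w_{ab}t_b+w_{ad}t_d)(w_{bc}t_b+w_{cd}t_d)-w_{ac}w_{bd}t_bt_d}{g_1g_2},\tag{3.4}$$

where $g_k$ is the normalizing sum at $t_c=k$. Note that $g_k\to kw_{ac}$ as $t_b,t_d\to0$.

For $0<\delta<\varepsilon$ we claim that

$$E(\varepsilon,\varepsilon)\subseteq E(\varepsilon,\delta)\cup E(\delta,\varepsilon).\tag{3.5}$$

On the left-hand event, $X^1(\varepsilon,\varepsilon)\ne X^2(\varepsilon,\varepsilon)$, so (3.2) forces $c\in X^2(\varepsilon,\varepsilon)$. This set therefore misses $b$ or $d$, say $d$. By (★), $X^2(\varepsilon,\delta)=X^2(\varepsilon,\varepsilon)$, which does not contain $a$. By (3.2), $a\in X^1(\varepsilon,\delta)$. This proves (3.5).

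Now take probabilities in (3.5), let $\delta\to0$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. By (3.4), we obtain (3.3).

Apply (3.3) to the pairs $ac$ and $ad$. It follows that $w_{ac}w_{bd}=w_{ad}w_{bc}>0$ and $w_{ab}w_{cd}=0$. If $w_{ab}$ or $w_{cd}$ were positive, (3.3) for that pair would give $w_{ab}w_{cd}>0$, a contradiction. □

**Lemma 3.5.** *The constant weight on the lift of the family of all proper subsets of $\{1,2,3\}$ is not couplable. The same holds for the family of all nonempty subsets.*

*Proof.* The second claim follows from the first by reflection. Suppose that the first weight is couplable. Keep the parameter of coordinate $0$ equal to $1$, and put $t=(1,1,1)$ and $s=(2,1,1)$. By (3.2) for coordinate $0$, we have $|X_t|\le|X_s|$ as subsets of $\{1,2,3\}$.

We have $\mathbf P(X_s\subseteq\{1\})=3/10$ and $\mathbf P(X_t\subseteq\{1\})=2/7$. Hence, with probability at least $1/70$, $X_s=\{1\}$ and $X_t$ is $\{2\}$ or $\{3\}$.

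Let $t',s'$ be obtained by lowering the third coordinate to $\delta$. If $X_t=\{2\}$ and $X_s=\{1\}$, then $X_{t'}=\{2\}$ and $X_{s'}=\{1\}$ by (★). By (3.2), this has probability at most

$$\mathbf P(2\in X_{t'})-\mathbf P(2\in X_{s'}).$$

Both terms tend to $1/2$ as $\delta\to0$. The case $X_t=\{3\}$ is bounded in the same way, by lowering the second coordinate. For small $\delta$ this contradicts the bound $1/70$. □

### 3.3 Proof of “(d) ⟹ (c)” and “(b) ⟹ (c)”

We first reduce to set functions (Lemma 3.6). We then classify the possible supports (Lemma 3.7), which settles the case of constant size. The general case follows by assembling $f$ from its sets of minimizers (Lemmas 3.8 and 3.9).

**Lemma 3.6.** *If $f$ satisfies* (RSC$_G$)*, then $\operatorname{dom}f$ is M♮-convex and lies in a translate of $\{0,1\}^V$.*

*Proof.* The first claim follows from Theorems 2.1 and 2.2, since $\operatorname{dom}f=\operatorname{dom}F$ for a representation $F$ satisfying (SC$^1_G$).

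Let $m$ be the least value of $x(u)$ on $\operatorname{dom}f$, and suppose that some value is at least $m+2$. Let $z_1$ be an upper bound of $\operatorname{dom}f$, and obtain $z_2$ by changing coordinate $u$ to $m+1$. Let $x_i$ be the unique point of $X^*(F,z_i)$.

If $x_1(u)\le m+1$, then $x_2=x_1$. Otherwise (SC$^1_G$) gives $x_2(u)=m+1$. Thus the events $x_1(u)=m$ and $x_2(u)=m$ coincide. Under the logit rule, however, the second has strictly larger probability. □

From now on we assume $\operatorname{dom}f\subseteq\{0,1\}^V$. We call a family $Q\subseteq2^V$ a *product of simplices* if, for some partition of $V$, it is the product over the blocks $U$ of families of the following forms:

$$\{S\subseteq U:|S|=1\},\quad \{S\subseteq U:|S|\le1\},\quad \{S\subseteq U:|S|=|U|-1\},\quad \{S\subseteq U:|S|\ge|U|-1\}.$$

Each of these is a translate of a unit simplex.

**Lemma 3.7.** *Let $Q\subseteq2^V$ be M♮-convex, and let $w$ be a couplable weight whose support is the lift of $Q$. Suppose that $w$ is constant on its support, or that all members of $Q$ have the same size. Then $Q$ is a product of simplices.*

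*Proof.* A *minor* of $Q$ is a nonempty family obtained by fixing some coordinates. By Lemma 3.3, the weights induced on minors are couplable.

Fix $S\in Q$ of least size, and put $P=\{j\notin S\mid S+j\in Q\}$. Let $\Gamma$ be the bipartite graph in which $s\in S$ and $j\notin S$ are adjacent when $S-s+j\in Q$. If all members of $Q$ have the same size, then $P=\emptyset$ and Claims 2 and 3 below are trivial. In proving those two claims we may therefore take $w$ to be constant.

*Claim 1. Each component of $\Gamma$ is a star or a single vertex.*

Otherwise $\Gamma$ has a path $b,a,d,c$ with $a,c\in S$. Fix the other coordinates of $V$ as in $S$, and restrict to the members of least size by Lemma 3.3 (iii). Then $w_{ac},w_{bc},w_{ad},w_{cd}$ are all positive, contrary to Lemma 3.4.

*Claim 2. There is a partition of $P$ into classes such that, for $J\subseteq V\setminus S$, we have $S\cup J\in Q$ exactly when $J\subseteq P$ and $J$ meets each class at most once.*

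By Theorem 2.2, the sets $J$ with $S\cup J\in Q$ are the independent sets of a matroid. A circuit of size at least three would give a minor consisting of the proper subsets of a three-element set, contrary to Lemma 3.5. Thus all circuits have size at most two, and we take the parallel classes.

*Claim 3. If $j\in P$ is adjacent to $s$, then $j$ is the only neighbor of $s$ and the only element of its class.*

Suppose that $j'\ne j$ is a neighbor of $s$ or lies in the class of $j$. Consider the minor on $\{s,j,j'\}$ in which the other coordinates are fixed as in $S$. It contains $\{s\}$, $\{j\}$, $\{s,j\}$, but not $\emptyset$.

If it contains $\{s,j,j'\}$, then $j'$ is not in the class of $j$, so it also contains $\{j'\}$. By Theorem 2.2 (iii), it consists of all nonempty subsets, contrary to Lemma 3.5.

Otherwise its lift is a translate of a family of two-element subsets of $\{0,s,j,j'\}$, in which $\{u\}$ corresponds to $\{0,u\}$. This family contains $0s$, $0j$, $sj$, and at least one of $0j'$ and $sj'$. In the first case apply Lemma 3.4 with $(a,b,c,d)=(0,j,s,j')$, which gives $w_{0j}=0$. In the second case use $(a,b,c,d)=(s,j,0,j')$, which gives $w_{sj}=0$. Both are contradictions, and Claim 3 follows.

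The claims partition $V$ into blocks of three types:

1. a class of $P$ whose elements are isolated in $\Gamma$;
2. a component of $\Gamma$ that is a star with center in $P$ and at least one leaf;
3. a component of $\Gamma$ disjoint from $P$.

A *move* adds an element of $P$ to $S$, or swaps along an edge of $\Gamma$. For a block $U$, let $Q_U$ consist of $S\cap U$ and the results of a single move inside $U$. Each $Q_U$ has one of the four listed forms. We show that $Q=\prod_UQ_U$.

To obtain a member of the product, first perform its additions. The result lies in $Q$ by Claim 2. Then perform its swaps one at a time. Suppose that $S'\in Q$ agrees with $S$ on $U$, and that $sj$ is an edge in $U$. Apply (M♮-EXC) to $S-s+j$, $S'$, and $j$. We obtain $v\in\{0,s\}\cup(S'\setminus S)$ with $S-s+v\in Q$ and $S'+j-v\in Q$. The choice of $S$ excludes $v=0$, and no element of $S'\setminus S$ is adjacent to $s$. Hence $v=s$, and the swap stays in $Q$.

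Conversely, suppose that $R\in Q$ and $R\cap U\notin Q_U$ for some block $U$. For this $U$, choose $R$ as close to $S$ as possible.

If $u\in R\setminus S$ lies outside $U$, then (M♮-EXC) for $R,S,u$ gives $R-u+v\in Q$, where $v=0$ or $v\in S\setminus R$ is adjacent to $u$. This set is closer to $S$ and has the same intersection with $U$, a contradiction. Also, by (M♮-EXC) for $S$ and $R$, every element of $S\setminus R$ has a neighbor in $R\setminus S$. Hence $R$ agrees with $S$ outside $U$. Three cases remain.

- If $U$ has type 1, then Claim 2 gives $R\cap U\in Q_U$.
- If $U$ has type 2 or 3 and $U\setminus S=\{j\}$, then $|R\cap U|\ge|U|-1$, and $R\cap U=U$ implies $j\in P$. Again $R\cap U\in Q_U$.
- Otherwise $U$ has type 3 and $U\cap S=\{s\}$, so $|R\cap U|\ge2$. Apply (M♮-EXC) to $R$, $S$, and some $j\in R\setminus S$. Since $j\notin P$, we get $s\notin R$ and $R-j+s\in Q$. This set properly contains $S$, contrary to $U\cap P=\emptyset$.

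Every case is contradictory. □

Assume (d), and suppose that $x(V)$ is constant on $\operatorname{dom}f$. By Lemmas 3.2, 3.6, and 3.7, $\operatorname{dom}f$ is a product of simplices, each of constant size. Any two points of such a simplex differ by one swap. Given swaps in two different blocks, apply Lemma 3.4 to the minor on the four elements involved. It shows that the change in $f$ caused by one swap does not depend on whether the other has been made. Hence $f$ is a sum of functions of the individual blocks, which proves (c).

We turn to (b).

**Lemma 3.8.** *If* (b) *holds, then $\arg\min f[p]$ is a product of simplices for every $p$.*

*Proof.* Let $F_\beta$ represent $\beta f$ and satisfy (SC$^1_G$). For admissible $z_1\ge z_2$, the minimizers $x_i$ of $F_\beta[\beta p]$ under $z_i$ satisfy $z_2\wedge x_1\le x_2$. As $\beta\to\infty$, their laws converge to the uniform laws on $X^*(f[p],z_i)$. A subsequential limit of their joint law shows that $f$ satisfies (SC$^1_G$). By Theorem 2.1, $f$ is M♮-convex, and hence so is $Q=\arg\min f[p]$.

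The functions $\exp\{-\beta(f[p]-\min f[p])\}$ converge to the function equal to $1$ on $Q$ and $0$ elsewhere. Its lift is couplable by Lemmas 3.2 and 3.3, so Lemma 3.7 applies. □

**Lemma 3.9.** *Suppose that $\emptyset\ne\operatorname{dom}f\subseteq\{0,1\}^V$ and that every $\arg\min f[p]$ is a product of simplices. Then* (c) *holds.*

*Proof.* The convex hulls of the sets $\arg\min f[p]$ form a polyhedral subdivision of $D=\operatorname{conv}(\operatorname{dom}f)$. The convex envelope $\bar f$ is affine on each cell. It agrees with $f$ on $\operatorname{dom}f$, all of whose points are vertices of $D$. Any two maximal cells are joined by a sequence of maximal cells in which consecutive ones share a facet.

Let $\Phi$ be a facet shared by maximal cells $Q$ and $Q'$. A facet cut out by $x(u)=0$ or $x(u)=1$ lies in the relative boundary of $D$. So $\Phi$ is obtained from $Q$ by imposing equality in a factor $x(U)\le1$ or $x(U)\ge|U|-1$, where $|U|\ge2$. The same holds for $Q'$, with a block $U'$.

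The vectors orthogonal to $\Phi$ are spanned by the characteristic vectors of $U$ and of the constant-size blocks of $Q$. These have disjoint supports, so they are determined by their span. Among them, only the vector of $U$ is not orthogonal to $D$. Thus $\Phi$ determines $U$, and $U=U'$.

The two cells lie on opposite sides of $\Phi$, which forces $1=|U|-1$. Hence $Q'$ is obtained from $Q$ by replacing one triangle of the square $[0,1]^U$ by the other.

It follows that all maximal cells have the same blocks and the same factors, except on some two-element blocks $U_1,\dots,U_k$ where both triangles occur. Put $\ell_i(x)=x(U_i)-1$. Changing the triangle on $U_i$ in a maximal cell always gives another maximal cell. Indeed, otherwise $\ell_i=0$ would support $D$, although $\ell_i$ takes both signs on $D$. So all $2^k$ combinations occur, and $D$ is the product of $k$ squares and the common factors.

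For $I\subseteq\{1,\dots,k\}$, consider the cell in which exactly the blocks $U_i$ with $i\in I$ have the upper triangle. Let $h_I$ be the affine function on the affine hull of $D$ that equals $\bar f$ on this cell. For $i\in I$, the difference $h_I-h_{I-i}$ is a multiple of $\ell_i$. Write $h_{\{i\}}-h_\emptyset=\lambda_i\ell_i$, where $\lambda_i\ge0$ by convexity.

We have $h_I=h_\emptyset+\sum_{i\in I}\lambda_i\ell_i$ by induction on $|I|$. Indeed, for distinct $i,j\in I$, the difference of the two sides is a multiple of both $\ell_i$ and $\ell_j$, and these are linearly independent. Therefore

$$f=h_\emptyset+\sum_{i=1}^k\lambda_i\max\{\ell_i,0\}\qquad\text{on }\operatorname{dom}f,$$

which is a direct sum of elementary functions. □

This completes the proof of Theorem 1.1.

### 3.4 Proof of Theorem 1.2

For the upper bound, let $A_0$ be the boundary condition with one block. Couple each $T_A$ with $T_{A_0}$ as in Theorem 2.3 (iii), taking these couplings conditionally independent given $T_{A_0}$. Then

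$$|T_A\setminus T_{A'}|\le|T_A\setminus T_{A_0}|=|A|-1<|\partial B_n|.$$

For the lower bound, we construct a finite boundary pattern that violates an analogue of (3.5), and then repeat it along a face of the cube.

Consider the grid graph on the half-space $\mathbf Z^{d-1}\times\mathbf Z_{\ge0}$, with boundary plane $\Pi$. Let $e$ be the first unit vector. For an integer $L\ge2$, put

$$x=0,\qquad y_1=2Le,\qquad y_2=-2Le,$$

$$W=\{u\in\Pi\mid 0<\|u\|_\infty\le L\}\cup\{(3L+2k)e\mid 1\le k\le L\}.$$

Let $O$ be the rest of $\Pi$, and let $a$ be the edge between $Le\in W$ and $(L+1)e\in O$.

Start from the five blocks $\{x\},\{y_1\},\{y_2\},W,O$. For nonempty $J\subseteq\{1,2\}$, obtain $A(J,0)$ by merging $x$ with the vertices $y_j$ $(j\in J)$. Obtain $A(J,1)$ by further merging this block with $W$.

Identify the vertices in each block of $A(J,i)$. Run a random walk from the block containing $W$, and stop it at $O$. It stops almost surely, since its height returns to zero and $O$ can be reached from each of the finitely many other blocks. Define $C(J,i)$ from this walk by the formula in Theorem 2.3 (i), and put

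$$I_J=\frac1{C(J,0)}-\frac1{C(J,1)}.$$

**Lemma 3.10.** *For large $L$, we have $\eta:=I_{\{1,2\}}-I_{\{1\}}-I_{\{2\}}>0$.*

*Proof.* For $u,v\in\Pi$, let $c(u,v)$ be $2d-1$ times the probability that the walk on the half-space, without identifications and started at $u$, first returns to $\Pi$ at $v$. This kernel is symmetric and translation invariant, and $\kappa=\sum_{v\ne0}c(0,v)$ is positive and finite. Observing the walk only on $\Pi$ shows that $C(J,i)$ is an effective conductance in the finite network of blocks, where the conductance between two blocks is the corresponding sum of $c(u,v)$.

The other points of $\Pi$ at $\ell_\infty$-distance less than $L$ from $x$ lie in $W$. Those at such a distance from $y_1$ or $y_2$ lie in $O$. As $L\to\infty$, therefore, $c(x,W)$, $c(y_1,O)$, and $c(y_2,O)$ tend to $\kappa$, while all other conductances from $x,y_1,y_2$ to different blocks tend to $0$. Also $M:=c(W,O)\ge L$, by counting edges of $\Pi$.

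The conductance $M$ is in parallel with the rest of the network. The series and parallel laws give

$$C(J,0)=M+\frac{|J|\kappa}{1+|J|}+o(1),\qquad C(J,1)=M+|J|\kappa+o(1).$$

Thus $M^2I_J\to\kappa|J|^2/(1+|J|)$, and

$$M^2\eta\to\frac{4\kappa}3-\frac\kappa2-\frac\kappa2=\frac\kappa3>0.\qquad\square$$

Fix such an $L$. A *window* is a translate of $\{-R,\dots,R\}^{d-1}\times\{0,\dots,R\}$, where $R>5L$, together with the edges between its vertices. For large $n$, place

$$m=\left\lfloor\frac{2n-1}{2R+1}\right\rfloor^{d-1}$$

disjoint windows on the bottom face of $B_n$, avoiding the other faces. Put a copy of the pattern in each window.

We now let $A(J,i)$ denote the boundary condition of $B_n$ in which each copy has its own finite blocks, as above, and all remaining boundary vertices form one block $O$. Take any coupling of the six trees $T(J,i)=T_{A(J,i)}$. Monotonicity would require the following seven inclusions:

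$$T(J,1)\subseteq T(J,0),\qquad T(\{1,2\},i)\subseteq T(\{j\},i).\tag{3.6}$$

Fix a window, with its copy of the edge $a$, and put

$$\delta_J=\mathbf 1[a\in T(J,0)]-\mathbf 1[a\in T(J,1)],\qquad \Delta=\delta_{\{1,2\}}-\delta_{\{1\}}-\delta_{\{2\}}.$$

Let $\pi$ be the path in $T(\{1,2\},1)$ from the block containing this copy of $W$ to $O$.

**Lemma 3.11.** *If $\pi$ uses only edges of the window, and the inclusions* (3.6) *hold on the edges of the window, then $\Delta\le0$.*

*Proof.* Each $\delta_J$ is $0$ or $1$, so we may assume $\delta_{\{1,2\}}=1$. Then $\pi$ does not use $a$. It is a path in $B_n$ from a vertex of $W\cup\{x,y_1,y_2\}$ to a vertex of $O$, and its inner vertices are not on the boundary. Choose $j$ so that its first vertex lies in $W\cup\{x,y_j\}$.

By (3.6), $\pi\subseteq T(\{j\},1)$. Under the boundary condition $A(\{j\},1)$, the path $\pi$ and the edge $a$ form a cycle. Hence $a\notin T(\{j\},1)$. On the other hand, $a\in T(\{1,2\},0)$ implies $a\in T(\{j\},0)$. Thus $\delta_{\{j\}}=1$. □

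Let $\varepsilon_R$ be the largest probability, over the six half-space walks, of using an edge outside the window before stopping. Since the walks stop almost surely, $\varepsilon_R\to0$ as $R\to\infty$. Each corresponding walk in $B_n$ can be coupled to agree with its half-space walk until it leaves the window.

By Theorem 2.3 (i), the effective conductance in $B_n$ differs from $C(J,i)$ by at most $2d(|W|+3)\varepsilon_R$. Both conductances are at least $1$, so the same bound holds for their reciprocals. By Theorem 2.3 (ii), $\pi$ leaves the window with probability at most $\varepsilon_R$. We can therefore fix $R$, independently of $n$,ays so that in every window

$$\mathbf E\Delta\ge\eta/2,\qquad \mathbf P(\pi\text{ leaves the window})\le\eta/12.$$

Since $\Delta\le3$ always, Lemma 3.11 shows that (3.6) fails on an edge of the window with probability at least $\eta/6-\eta/12=\eta/12$. The windows are disjoint. Hence one of the seven inclusions fails on at least $m\eta/84$ edges in expectation. As $\eta$ and $R$ depend only on $d$, this proves Theorem 1.2. □

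## 4 Concluding Remarks

Theorem 1.1 does not classify the functions satisfying (RSC$_G$) at one fixed temperature when bundle sizes vary. We leave that problem open, as well as the version for multi-unit bundles in which only prices are varied. The lemmas still give necessary conditions at a fixed temperature. For example, if $\operatorname{dom}f=\{S\subseteq V:|S|\le k\}$ with $2\le k\le|V|-2$, then $f$ never satisfies (RSC$_G$). This follows from Lemma 3.2 by restricting to $|S|=k$ and applying Lemmas 3.3 and 3.4.

One can also weaken (RSC$_G$) by fixing the prices and asking only for a random substitutable choice rule. For spanning trees this question has a complete answer.

Let $G$ be a finite connected loopless multigraph with positive edge weights $t$. For a connected spanning edge set $Z$, let $T_Z$ be a spanning tree contained in $Z$, chosen with probability proportional to the product of its weights. A *theta graph* is a union of one or more internally disjoint paths with the same two ends, called its poles.

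**Theorem 4.1.** *The following are equivalent.*

(i) *For every $t$, there is a coupling of all the $T_Z$ such that $T_Z\cap Z'\subseteq T_{Z'}$ whenever $Z'\subseteq Z$.*

(ii) *Every block of $G$ is a theta graph.*

*Proof.* Assume (ii). The blocks can be treated independently. In a theta graph, $Z$ omits at most one edge from each path and leaves some path intact. Give each path $P$ an exponential variable of rate $(\sum_{e\in P}1/t_e)^{-1}$, and a marked edge chosen with probability proportional to $1/t_e$, all independently.

Among the paths intact in $Z$, keep the one with the least exponential variable, and delete the marked edge from each of the others. The resulting tree has the law of $T_Z$. An edge deleted in this way from $Z'$ is also deleted from every $Z\supseteq Z'$. This proves (i).

Conversely, property (i) passes to connected minors, with loops discarded. For deletions, restrict the sets $Z$. For contraction of a forest, include it in every $Z$, let its weights tend to infinity, and take a subsequential limit of the couplings.

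Suppose that a block is not a theta graph. In an ear decomposition starting from a cycle, consider the first ear that destroys this property. It is attached to a theta graph with poles $u,v$ and at least three paths, and one of its ends, $x$, is an inner vertex of a path.

After interchanging the poles if necessary, its other end $y$ lies either on that path between $u$ and $x$, possibly at $u$, or in the interior of another path. Contracting the segment from $u$ to $y$ exhibits the following minor: a triangle with one edge $a=xv$, two parallel edges $b,b'$ joining $u,x$, and two parallel edges $c,c'$ joining $u,v$.

Give $b,b'$ weight $1/4$ and the other edges weight $1$. For nonempty $J\subseteq\{b,b'\}$, let $E_J$ be the event that $a\in T_{J\cup\{a,c\}}$ and $a\notin T_{J\cup\{a,c,c'\}}$. The tree on all five edges omits $b$ or $b'$. In a coupling as in (i), it is unchanged when an omitted edge is removed. Hence

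$$E_{\{b,b'\}}\subseteq E_{\{b\}}\cup E_{\{b'\}}.$$

If $J$ has total weight $\tau$, then

$$\mathbf P(E_J)=\frac{2\tau}{2+3\tau}-\frac{\tau}{1+2\tau}=\frac{\tau^2}{(1+2\tau)(2+3\tau)}.$$

This gives $1/28\le1/66+1/66$, which is false. □

A triangle with one doubled edge is a theta graph, but its five spanning trees do not form a product of simplices. At each price vector separately, its logit rule is thus a mixture of substitutable choice rules. By Theorem 1.1, no single population of M♮-convex functions produces that rule at all prices. Hence the equivalence in [5] between M♮-convexity and substitutability at each price does not extend to mixtures.
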